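\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\biboptions{sort&compress}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\renewcommand{\P}{{\mathcal{P}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{frontmatter}

\title{Exclusive Components: A Short Proof of the Identifiability Conditions
for Bivariate Conditional Independence Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Matchev and Shyamsundar that a
bivariate conditional independence mixture model (CIMM) is nonparametrically
identifiable if the posterior probability of every component, given either
variate, has essential supremum one. The proof uses the variates one at a
time. The condition on $y$ expresses each true density of $x$ as a mixture of
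the densities in any competing model. The condition on $x$ forces each of
these mixtures to contain a competing component that occurs in none of the
others. Since the two models have equally many components, they must coincide.
The argument needs no error estimates, ranks, matrix inverses, or polytope
geometry. It holds on arbitrary sample spaces, whether or not the suprema are
attained. We also prove the accompanying necessary condition from a single
identity, without the classification of two-component mixtures on which its
original proof rests.
\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

\subsection{Conditional Independence Mixture Models}

The dependence between two observed quantities can often be attributed to a
hidden class to which each observation belongs. If there are $C$ classes, or
components, and the variates $x$ and $y$ are independent within each of them,
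then their joint density is
\begin{equation}\label{eq:cimm}
 \P(x,y)=\sum_{i=1}^C w_i\,f^{(i)}_x(x)\,f^{(i)}_y(y)\,,
 \qquad w_i\geq 0\,,\qquad \sum_{i=1}^C w_i=1\,,
\end{equation}
where $f^{(i)}_x$ and $f^{(i)}_y$ are probability densities. This is a
bivariate conditional independence mixture model (CIMM). In the nonparametric
setting considered here, the densities are otherwise unrestricted.

\subsection{Nonparametric Identifiability}

The identifiability problem asks whether $\P$ determines the weights and
densities in \eqref{eq:cimm}. For mixtures with three or more variates, linear
independence of the component densities of each variate is enough
\cite{Allman2009}. With two variates it is not: Hall and Zhou \cite{Hall2003}
showed that a two-component mixture in general admits a two-parameter family
of representations.

In their work on InClass nets, Matchev and Shyamsundar \cite{Matchev2020} gave
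a necessary condition and a sufficient condition for identifiability with two
variates and any $C\geq 2$. The purpose of this paper is to simplify the proofs
of these two theorems, chiefly that of the sufficient condition. We state both
in Section~\ref{sec:identifiability} and prove them, at full strength and
without using any of the works cited, in \ref{appendix:proof}.

\subsection{Other Related Work}\label{sec:related}

For $C=2$, identifiability under related purity or tail conditions appears in
\cite{Sgouritsa2013,Jochmans2017}. When $x$ and $y$ take finitely many values,
\eqref{eq:cimm} is a nonnegative matrix factorization, and the sufficient
condition says that both factors are separable in the sense of Donoho and
Stodden \cite{Donoho2003}. Uniqueness is classical in that case; see
\cite{Laurberg2008}, \cite[Section~2]{Gillis2012}, and the recent treatment in
\cite[Corollary~3]{Wang2026}.

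Several of our ingredients come from this literature. The positivity property
\eqref{eq:positivity} is the joint irreducibility of Blanchard and Scott
\cite{Blanchard2014,KatzSamuels2019}. Recovering a component by conditioning on
a point where it dominates is the basic idea of separable factorization and of
anchor words \cite{Donoho2003,Arora2012}. Matching the components of two models
by counting them is already part of the proof in \cite{Matchev2020}. Our proof
of the necessary condition carries over to densities a known matrix
perturbation; see \cite{Laurberg2008} and the remark closing
\cite[Section~2]{Gillis2012}. What we contribute is the route to the sufficient
condition, in which the matching follows from one inequality between densities
of a single variate.

\section{Notation for the Bivariate Case}

We follow the notation of \cite{Matchev2020}. For $t\in\{x,y\}$, the marginal
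density of $t$ and the classifier (posterior probability) for component $i$
are
\begin{equation}
 \P_{\!t}(t)=\sum_{i=1}^C w_i\,f^{(i)}_t(t)\,,\qquad\qquad
 \alpha^{(i)}_t(t)=\frac{w_i\,f^{(i)}_t(t)}{\P_{\!t}(t)}\,.
\end{equation}
We set $0/0=0$. Essential suprema are taken with respect to the distribution of
$t$ in the mixture.

The sample spaces are arbitrary measurable spaces. Densities are finite-valued
and refer to $\sigma$-finite measures $dx$ and $dy$.\footnote{This loses no
generality. To compare two mixtures of arbitrary product measures, take $dt$ to
be the sum of the distributions of $t$ in all their components. Almost surely,
the ratios in \eqref{eq:necessary} and \eqref{eq:sufficient} do not depend on
the choice of $dt$.} Equalities and inequalities between functions are
understood to hold almost everywhere.

\section{Identifiability of Conditional Independence Bivariate Mixture Models}
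\label{sec:identifiability}

Fix $C\geq 2$. We use the following terms.
\begin{itemize}
 \item An \textbf{instance} is a choice of the weights and densities in
 \eqref{eq:cimm}.
 \item An instance is \textbf{identifiable} if every $C$-component instance with
 the same joint distribution is obtained from it by permuting the components.
\end{itemize}
No condition is placed on the competing instance. In particular, it may have
zero weights or linearly dependent densities. The following are Theorems~1
and~2 of \cite{Matchev2020}.

\begin{theorem}\label{th:necessary}
\textbf{(Necessary condition)} Every identifiable instance of \eqref{eq:cimm}
satisfies
\begin{equation}\label{eq:necessary}
 \esssup\left[\frac{w_i f^{(i)}_t(t)}{w_i f^{(i)}_t(t)+w_j f^{(j)}_t(t)}\right]=1\,,
 \qquad \forall i\neq j\,,\quad\forall t\in\{x,y\}\,.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:sufficient}
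\textbf{(Sufficient condition)} An instance of \eqref{eq:cimm} is identifiable
whenever
\begin{equation}\label{eq:sufficient}
 \esssup\left[\alpha^{(i)}_t(t)\right]=1\,,
 \qquad \forall i\in\{1,\dots,C\}\,,\quad\forall t\in\{x,y\}\,.
\end{equation}
\end{theorem}

For $C=2$ the conditions are the same, so they characterize identifiability.

The idea behind our proof of Theorem~\ref{th:sufficient} is as follows.
Conditioning on values of $y$ where component $i$ dominates shows that
$f^{(i)}_x$ is a mixture of the competing densities of $x$. If every ingredient
of this mixture also occurred in some other $f^{(j)}_x$, then $f^{(i)}_x$ would
be bounded by a multiple of $\sum_{j\neq i}f^{(j)}_x$, and component $i$ could
not dominate anywhere in $x$. So each true component has a competing component
that is \emph{exclusive} to it. This accounts for all $C$ competing components
and leaves none to be shared.

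\section{Discussion}

\subsection{Comparison With Earlier Proofs}

The only earlier proof of Theorem~\ref{th:sufficient} in this generality that we
know of is the one in \cite{Matchev2020}. It chooses regions $X_i$ and $Y_i$
where component $i$ has posterior probability at least $1-\epsilon$, and bounds
the probabilities of the diagonal and off-diagonal rectangles $X_i\times Y_j$.
It converts these into upper and lower bounds on products of averaged competing
classifiers. It then lets $\epsilon\to0$ to match the components on these
regions, which vary with $\epsilon$, and finally extends the match to the whole
sample space. We take the limit first, in one variate only. This gives the
exact identity \eqref{eq:mixture} on the whole sample space, so neither the
estimates nor the extension are needed.

The shortest proof we know for finite sample spaces is geometric
\cite[Lemma~1]{Gillis2012}. It uses the rank of the matrix to show that the
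competing factor has the same column space, traps the competing polytope between
two others, and identifies their vertices. As stated, it does not cover suprema
that are only approached, as happens for two Gaussians with equal variances and
different means. One could adapt it to densities using \eqref{eq:positivity} and
Steps~1 and~3 below, but the dimension count and the identification of vertices
would remain. Step~2 replaces both by the inequality \eqref{eq:domination}. The
same inequality removes the need for the familiar fact that a nonnegative matrix
with a nonnegative inverse is a scaled permutation matrix.

For Theorem~\ref{th:necessary}, the proof in \cite{Matchev2020} starts from the
classification in \cite{Hall2003} of all equivalent two-component instances and
analyzes four positivity constraints on its parameters. One competing instance
is enough, and \eqref{eq:transfer} displays it.

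\subsection{The Roles of the Two Variates}

A standard matrix example shows where the condition on the second variate is
needed. Let $x,y\in\{1,2,3\}$ and $w_i=1/3$. In component $i$, let $y=i$ and let
$x$ be uniform on the other two values. Then \eqref{eq:necessary} holds, while
\eqref{eq:sufficient} holds for $y$ but not for $x$. The mixture is uniform on
the six pairs with $x\neq y$, so exchanging the variates gives a different
instance with the same distribution. Each true density of $x$ is still a mixture
of the competing ones, which are point masses. However, each point mass occurs
in two of these mixtures, so none is exclusive.

\section{Summary}

We have given self-contained proofs of the identifiability theorems of
\cite{Matchev2020}, treating all $C\geq 2$ at once.
\begin{itemize}
 \item If the necessary condition fails, a small part of one component can be
 transferred to another without changing the mixture.
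 \item If the sufficient condition holds, every true component has an exclusive
 competing component, and counting these identifies the model.
\end{itemize}
The only tools beyond elementary algebra are Fubini's theorem and the
Bolzano--Weierstrass theorem in $\mathbb{R}^C$.

\appendix

\section{Proof of Theorems \ref{th:necessary} and \ref{th:sufficient}}
\label{appendix:proof}

Write $f_i\equiv f^{(i)}_x$ and $g_i\equiv f^{(i)}_y$.

\subsection{Necessary condition}

An instance with a zero weight is not identifiable: deleting that component and
splitting one of positive weight in two reduces the number of zero weights. So
suppose that all weights are positive and that \eqref{eq:necessary} fails for
some $i\neq j$, say for $t=x$, with essential supremum $\mu<1$. Then
$(1-\mu)\,w_if_i\leq \mu\,w_jf_j$ (both sides vanish where $\P_{\!x}=0$). Hence
$f_j-\epsilon f_i\geq0$ for all sufficiently small $\epsilon\in(0,1)$, and
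\begin{equation}\label{eq:transfer}
 w_i\,f_i\,g_i+w_j\,f_j\,g_j
 =f_i\,\big(w_i\,g_i+\epsilon\,w_j\,g_j\big)+w_j\,\big(f_j-\epsilon f_i\big)\,g_j\,.
\end{equation}
Each term on the right is a nonnegative function of $x$ times a nonnegative
function of $y$. After normalization, they are components with weights
$w_i+\epsilon w_j$ and $(1-\epsilon)w_j$. Substituting them for components $i$
and $j$ leaves $\P$ unchanged. If we choose $\epsilon$ so that
$w_i+\epsilon w_j\notin\{w_1,\dots,w_C\}$, the new instance is not a permutation
of the old one. This proves Theorem~\ref{th:necessary}. \qed

\subsection{Sufficient condition}

Assume \eqref{eq:sufficient}. Then all $w_i>0$, and each set
$\{\alpha^{(i)}_t>1-1/n\}$ has positive probability. So for either variate $t$
and any $i$, we can choose points $t_n$ outside any given null set such that
\begin{equation}\label{eq:sequence}
 \P_{\!t}(t_n)>0\,,\qquad \alpha^{(i)}_t(t_n)\to1\,,\qquad\text{and hence}\quad
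 \alpha^{(j)}_t(t_n)\to0\quad\forall j\neq i\,.
\end{equation}
It follows that, for real constants $c_1,\dots,c_C$,
\begin{equation}\label{eq:positivity}
 \sum_j c_jf_j\geq0\qquad\Longrightarrow\qquad c_i\geq0\quad\forall i\,.
\end{equation}
Indeed, dividing by $\P_{\!x}$ gives $\sum_j(c_j/w_j)\,\alpha^{(j)}_x\geq0$, and
this sum tends to $c_i/w_i$ along \eqref{eq:sequence}.

Now let $(w'_k,f'_k,g'_k)_{k=1}^C$ be any instance with the same distribution.
By Fubini's theorem, for every $y$ outside a null set $N$ we have the following
identity between functions of $x$:
\begin{equation}\label{eq:slice}
 \sum_j w_j\,g_j(y)\,f_j=\sum_k w'_k\,g'_k(y)\,f'_k\,.
\end{equation}

\medskip
\noindent\textbf{Step 1: Each $f_i$ is a mixture of the $f'_k$.}
Fix $i$, take $y_n\notin N$ as in \eqref{eq:sequence}, and divide
\eqref{eq:slice} at $y=y_n$ by $\P_{\!y}(y_n)$. The left side becomes
$\sum_j\alpha^{(j)}_y(y_n)f_j$, which tends to $f_i$ pointwise. The coefficients
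on the right are nonnegative, and integrating over $x$ shows that they sum to
one. They therefore converge along a subsequence. Discarding one null set of
$x$ for each $n$, we obtain
\begin{equation}\label{eq:mixture}
 f_i=\sum_k q_{ik}\,f'_k\,,\qquad q_{ik}\geq0\,,\qquad\sum_k q_{ik}=1\,.
\end{equation}

\medskip
\noindent\textbf{Step 2: Each of these mixtures has just one term.}
Call $k$ \emph{exclusive} to $i$ if $q_{ik}>0$ and $q_{jk}=0$ for all $j\neq i$.
If no $k$ were exclusive to $i$, then for a large enough constant $M$ we would
have $q_{ik}\leq M\sum_{j\neq i}q_{jk}$ for every $k$. Multiplying by $f'_k$ and
summing over $k$ would give
\begin{equation}\label{eq:domination}
 f_i\leq M\sum_{j\neq i}f_j\,,
\end{equation}
contrary to \eqref{eq:positivity}. Thus each $i$ has an exclusive index
$\sigma(i)$. No index is exclusive to two different $i$, so $\sigma$ is a
permutation of $\{1,\dots,C\}$. Since $q_{i\sigma(j)}=0$ for $j\neq i$, equation
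\eqref{eq:mixture} reduces to $f_i=f'_{\sigma(i)}$.

\medskip
\noindent\textbf{Step 3: The weights and the densities of $y$ agree.}
For $y\notin N$, equation \eqref{eq:slice} now reads
\begin{equation}
 \sum_i\Big[w_i\,g_i(y)-w'_{\sigma(i)}\,g'_{\sigma(i)}(y)\Big]f_i=0\,.
\end{equation}
Applying \eqref{eq:positivity} to this sum and to its negative gives
$w_i\,g_i=w'_{\sigma(i)}\,g'_{\sigma(i)}$ for every $i$. Integrating over $y$
gives $w_i=w'_{\sigma(i)}$, and then $g_i=g'_{\sigma(i)}$ because $w_i>0$. This
proves Theorem~\ref{th:sufficient}. \qed

\begin{thebibliography}{99}

\bibitem{Allman2009}
E.~S. Allman, C.~Matias, J.~A. Rhodes, Identifiability of parameters in latent
structure models with many observed variables, Annals of Statistics 37 (2009)
3099--3132. arXiv:0809.5032.

\bibitem{Hall2003}
P.~Hall, X.-H. Zhou, Nonparametric estimation of component distributions in a
multivariate mixture, Annals of Statistics 31 (2003) 201--224.

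\bibitem{Matchev2020}
K.~T. Matchev, P.~Shyamsundar, InClass Nets: Independent classifier networks for
nonparametric estimation of conditional independence mixture models and
unsupervised classification (2020). arXiv:2009.00131.

\bibitem{Sgouritsa2013}
E.~Sgouritsa, D.~Janzing, J.~Peters, B.~Sch\"olkopf, Identifying finite mixtures
of nonparametric product distributions and causal inference of confounders, in:
Uncertainty in Artificial Intelligence, 2013. arXiv:1309.6860.

\bibitem{Jochmans2017}
K.~Jochmans, M.~Henry, B.~Salani\'e, Inference on two-component mixtures under
tail restrictions, Econometric Theory 33 (2017) 610--635. arXiv:2102.06232.

\bibitem{Donoho2003}
D.~Donoho, V.~Stodden, When does non-negative matrix factorization give a
correct decomposition into parts?, in: Advances in Neural Information Processing
Systems 16, 2003, pp.~1141--1148.

\bibitem{Laurberg2008}
H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, S.~H. Jensen,
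Theorems on positive data: On the uniqueness of NMF, Computational Intelligence
and Neuroscience (2008) 764206.

\bibitem{Gillis2012}
N.~Gillis, Sparse and unique nonnegative matrix factorization through data
preprocessing, Journal of Machine Learning Research 13 (2012) 3349--3386.
Numbering as in arXiv:1204.2436.

\bibitem{Wang2026}
H.~Wang, M.~Yuan, Identifiability of nonnegative tensor decompositions via
positive scattering (2026). arXiv:2609.11606.

\bibitem{Blanchard2014}
G.~Blanchard, C.~Scott, Decontamination of mutually contaminated models, in:
Artificial Intelligence and Statistics, 2014.

\bibitem{KatzSamuels2019}
J.~Katz-Samuels, G.~Blanchard, C.~Scott, Decontamination of mutual contamination
models, Journal of Machine Learning Research 20 (2019). arXiv:1710.01167.

\bibitem{Arora2012}
S.~Arora, R.~Ge, A.~Moitra, Learning topic models -- going beyond SVD, in: IEEE
Symposium on Foundations of Computer Science, 2012.

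\end{thebibliography}

\end{document}
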